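# Architecture-Agnostic Neural Active Learning with Near-Optimal Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free neural active learning selects data by minimizing the posterior variance of a Gaussian process built from the neural tangent kernel of a fixed architecture. The architecture, however, is usually chosen after the labels arrive. We ask how large a single batch must be to match the best $k$-point batch of *every* fully connected architecture at once. For any pool of $N$ normalized inputs with separation $\Delta$, in any dimension, we show that
$$\varepsilon^{-1}\,k\,\min\{k,\log(2/\Delta)\}\cdot\mathrm{polylog}\,N$$
labels suffice. The expected variance is then within a factor $1+\varepsilon$ of optimal for all depths, activations and initialization scales simultaneously, with no additive error. For fixed $\varepsilon$, we prove a lower bound that matches up to the polylogarithmic factor. Not knowing the architecture is therefore almost free for inputs of bounded precision, while in the worst case it squares the label budget.

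## 1. Introduction

Neural active learning aims to train a neural network (NN) from a few well-chosen labels. Hemachandra et al. (2023) proposed the *expected variance with Gaussian processes* (EV-GP) criterion for this task. It minimizes the average posterior variance under the neural tangent kernel (NTK). This variance can be computed without training, and it controls both (a) the generalization error and (b) the sensitivity of the trained NN to its initialization.

The criterion depends on the architecture, and choosing an architecture requires labels. Hemachandra et al. handle this circularity by alternating between data selection and model selection. Their early labels may then be spent on architectures that are later discarded, and no guarantee is given for the architecture that is finally kept. This suggests a question: **how many extra labels does it cost to select the data without knowing the architecture at all?**

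Taking the union of the optimal batches multiplies the budget by the number of candidate architectures, which is useless for a continuum of candidates. We construct one label-independent batch that serves every fully connected architecture (Sec. 3). Its size is nearly linear in the budget $k$ unless the pool contains extremely close points, and it is never much more than quadratic. We then show that both regimes are unavoidable, already for one hidden layer with a sinusoidal activation (Sec. 4).

The difficulty is that the guarantee is multiplicative. For smooth activations the optimal variance can be exponentially small in $k$, so approximating kernels entrywise to polynomial accuracy does not suffice. We instead prove two dimension-free inequalities for entrywise powers of a Gram matrix.

## 2. Problem Setup and Background

The unlabelled pool $\mathcal X_U$ consists of unit vectors $x_1,\dots,x_N\in\mathbb R^d$. As in the default setting of Hemachandra et al., it also serves as the set of test inputs. Its *separation* is
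$$\Delta=\min_{i\ne j}\min\{\|x_i-x_j\|,\|x_i+x_j\|\},$$
which may be zero. We write $t_{ij}=\langle x_i,x_j\rangle$ and $\ell=\lceil\log N\rceil$, with logarithms in base 2. In the upper bounds we assume $N\ge32$, since a smaller pool can be labelled entirely. Constants in $O(\cdot)$ are absolute.

### 2.1. Neural Tangent Kernels

On unit vectors, the NTK (Jacot et al., 2018) of a fully connected network has the form
$$\Theta(x,x')=\sum_{p\ge0}a_p\langle x,x'\rangle^p,\qquad a_p\ge0,\quad \sum_pa_p<\infty \tag{1}$$
(Daniely et al., 2016; Murray et al., 2023). We call *every* kernel of the form (1) an **architecture**. Its matrix on the pool is $\Theta_U=\sum_pa_pG_p$, where $G_p=(t_{ij}^p)_{ij}$ is the Gram matrix of the tensors $x_i^{\otimes p}$.

### 2.2. Expected Variance

For a batch $S\subset\mathcal X_U$, define
$$\Sigma_\Theta(S)=\Theta_U-\Theta_{US}\Theta_S^{+}\Theta_{SU},\qquad \mathrm{EV}_\Theta(S)=\tfrac1N\operatorname{tr}\Sigma_\Theta(S),\qquad \mathrm{OPT}_\Theta(k)=\min_{|S|\le k}\mathrm{EV}_\Theta(S).$$
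The diagonal entries of $\Sigma_\Theta(S)$ are the variances $\sigma^2_{\rm NTKGP}(x_i|S)$. Each is the squared distance from the feature vector of $x_i$ to the span of the feature vectors of $S$. The EV-GP criterion is $\mathrm{EV}_\Theta(\emptyset)-\mathrm{EV}_\Theta(S)$, so $\mathrm{OPT}_\Theta(k)$ is the variance left by its exact maximizer.

### 2.3. Spectral Tails

For an $N\times N$ matrix $A\succeq0$, write $A[v]=v^\top Av$. Let $\tau_r(A)$ be the sum of all eigenvalues except the $r$ largest. If $A$ is the Gram matrix of $\phi_1,\dots,\phi_N$, then
$$\tau_r(A)=\min_{\dim F\le r}\sum_i\operatorname{dist}(\phi_i,F)^2=\min_Q\operatorname{tr}(QA),$$
where $Q$ ranges over orthogonal projections of corank at most $r$. Hence $\tau_r$ is monotone for $\preceq$ and superadditive, and $\tau_r(DAD)\le\|D\|^2\tau_r(A)$ for diagonal $D$. It also follows that
$$\tau_k(\Theta_U)\le N\cdot\mathrm{OPT}_\Theta(k). \tag{2}$$

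The **rank-$r$ split** of $A$ is the pair $(V_A,H_A)$ in which $V_A$ is spanned by $\min\{r,N\}$ top eigenvectors, and $H_A$ is the rest of the spectral decomposition divided by $\tau_r(A)$. We set $H_A=0$ if that tail vanishes. Thus
$$\dim V_A\le r,\qquad \operatorname{tr}H_A\le1,\qquad A[v]=\tau_r(A)\,H_A[v]\quad\text{for }v\perp V_A. \tag{3}$$

## 3. Architecture-Agnostic Active Learning

We first state the guarantee, then derive its consequences for trained NNs, and finally describe the construction.

### 3.1. One Batch for All Architectures

**Theorem 3.1.** *For every pool, every integer $k\ge1$ and every $\varepsilon\in(0,1]$, there is a batch $S\subset\mathcal X_U$ with*
$$|S|=O\!\left(\varepsilon^{-1}k\,\ell^3\,\min\{\log(\ell/\Delta),\;k+\ell^2\}\right)$$
*such that every architecture $\Theta$ satisfies*
$$\|\Sigma_\Theta(S)\|\le\frac{\varepsilon}{k}\,\tau_k(\Theta_U)\qquad\text{and}\qquad \mathrm{EV}_\Theta(S)\le(1+\varepsilon)\,\mathrm{OPT}_\Theta(k).$$

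For example, suppose the inputs are obtained by normalizing pairwise non-parallel vectors of $b$-bit integers, such as images. Lagrange's identity gives $\Delta\ge4^{-b}/d$. The batch then has size $k\varepsilon^{-1}(b+\log d)\,\mathrm{polylog}\,N$.

### 3.2. Connection with Initialization Robustness and Generalization

Suppose an infinitely wide NN is trained to convergence on $S$ with the unregularized squared loss, and that $\Theta_S$ is invertible. Its mean output $\mu$ over initializations is the minimum-norm interpolant in the reproducing kernel Hilbert space $\mathcal H_\Theta$ (Lee et al., 2019). Its output variance satisfies $\sigma^2_{\rm NN}\le\sigma^2_{\rm NTKGP}$ (He et al., 2020).

**Corollary 3.2.** *Let $S$ be the batch of Theorem 3.1. For every such NN, the average of $\sigma^2_{\rm NN}(x|S)$ over the pool is at most $(1+\varepsilon)\mathrm{OPT}_\Theta(k)$. If the labels are the values of $f^*$ with $\|f^*\|_{\mathcal H_\Theta}\le B$, then the expected mean-squared error on the pool is at most $(1+\varepsilon+\varepsilon B^2/k)\,\mathrm{OPT}_\Theta(k)$.*

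*Proof.* The first claim is immediate. The function $f^*-\mu$ vanishes on $S$ and has norm at most $B$, so $\sum_i(f^*-\mu)(x_i)^2\le B^2\|\Sigma_\Theta(S)\|$. Apply Theorem 3.1 and (2), and add the variance. ∎

These bounds hold for all architectures at once. They therefore apply to an architecture chosen after seeing the labels, whatever the model selection rule.

### 3.3. Selecting the Batch

Write $T(p)=\tau_k(G_p)$. Since $\sum_pa_pT(p)\le\tau_k(\Theta_U)$, it is enough to control each $G_p$ by an inequality that survives summation.

**Definition 3.3.** A *certificate* for a set of exponents is a subspace $V\subset\mathbb R^N$ and a matrix $H\succeq0$ such that
$$G_p[v]\le T(p)\,H[v]\qquad\text{for all }v\perp V\text{ and all }p\text{ in the set}.$$
Its *cost* is $\dim V+k\operatorname{tr}H$.

The pair $(V_1+V_2,H_1+H_2)$ certifies a union of two sets, so costs are subadditive. Standard sparsification turns a certificate for all $p\ge0$ into a batch of size $O(\text{cost}/\varepsilon)$.

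We build certificates from two inequalities:

- **Growth (Lemma A.1).** If $q\le(1+1/\ell)p$, then $\tau_{8k}(G_q)\le\ell\,T(p)$.
- **Domination (Lemma A.3).** Each octave $[P,2P)$ has a set $J_P$ of $O(\ell^2)$ exponents such that every $G_p$ in the octave is dominated by the sum of the $G_q$ with $q\in J_P$ and $q\le(1+1/\ell)p$.

For a separated pool only $O(\log(\ell/\Delta))$ octaves matter, and the rank-$8k$ splits of these $G_q$ form a certificate. For an arbitrary pool, a cluster hierarchy handles all but $O(\ell^2)$ octaves. No labels or networks are involved. The complete proof is in App. A.

## 4. Limits of Architecture-Agnostic Active Learning

The factor $\min\{k,\log(1/\Delta)\}$ cannot be removed, even if $1+\varepsilon$ is relaxed to any constant.

**Theorem 4.1 (Informal).** *Fix $\Gamma\ge1$. For every $k\ge8$ and all small $\Delta_0$, there is a pool with $N\le k^2$ and $\Delta\ge\Delta_0$ on which the following holds. Any batch with $\mathrm{EV}_\Theta(S)\le\Gamma\cdot\mathrm{OPT}_\Theta(k)$ for all one-hidden-layer sinusoidal networks has size $\Omega_\Gamma(k\min\{k,\log(1/\Delta_0)\})$.*

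The pool is a grid whose rows are rescaled copies of one simplex. Frequency number $j$ needs the labels of row $j$. At that frequency each earlier row looks like a single point, and the later rows can be predicted by finite differences from one row and one column. So $k$ labels serve any one frequency, whereas serving all of them takes half the grid. In particular, for up to $k/2$ candidate architectures, taking the union of their batches is optimal up to a constant in the worst case. The formal statement and proof are in App. B.

## 5. Related Works

For one kernel, minimizing $\mathrm{EV}_\Theta$ is column subset selection, and $O(k/\varepsilon)$ points achieve relative error $1+\varepsilon$ (Guruswami & Sinop, 2012). Operator-norm guarantees follow from ridge leverage sampling (Alaoui & Mahoney, 2015; Musco & Musco, 2017). App. A.6 adapts that argument, using the deterministic sparsifier of Cohen et al. (2016).

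The closest result for an infinite family is due to Avron et al. (2019). They give one sampling distribution that is near-optimal for all stationary kernels under the uniform measure on an interval. Meyer & Musco (2020) study kernel selection in that setting. These works tolerate label noise, which we do not treat. Our result concerns arbitrary pools in arbitrary dimension, where Theorem 4.1 shows that a polylogarithmic overhead is not always possible.

Active learning for finitely many models was studied by Tang & Huang (2022) and Huang et al. (2024). The one-shot bound of the latter, for agnostic regression, scales with a sum of maximal Lewis weights. That sum can be linear in the number of models, although they observe that it grows slowly in practice. Kressner et al. (2020) select common pivots for a parametric family of covariance matrices under an absolute error tolerance. We know of no earlier relative-error guarantee for the whole family (1) on general pools.

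Our proofs borrow several classical ideas. Lemma A.1 is a spectral analogue of Macaulay's growth bound for Hilbert functions, proved in the manner of the Han–Shearer entropy inequalities. Lemma A.2 extends the swap test of quantum information. App. A.5 uses single-linkage scale reduction, heavy–light decomposition and the dyadic argument of Rademacher and Menshov.

## 6. Conclusion

For the EV-GP objective, the worst-case price of not knowing the architecture is a factor $\min\{k,\log(2/\Delta)\}$ in labels, up to powers of $\log N$. For inputs of bounded precision, data selection can therefore precede model selection at polylogarithmic overhead. The results concern infinitely wide fully connected networks on normalized inputs, and we have not evaluated the construction experimentally. The optimal power of $\log N$ and the extension to convolutional networks remain open.

## A. Proof of Theorem 3.1

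### A.1. Growth of Spectral Tails

Let $\mathsf S(\rho)=-\operatorname{tr}\rho\log\rho$. We use strong subadditivity (Lieb & Ruskai, 1973): the marginals of a density matrix on a threefold tensor product satisfy $\mathsf S(\rho_{123})+\mathsf S(\rho_2)\le\mathsf S(\rho_{12})+\mathsf S(\rho_{23})$.

**Lemma A.1.** *For any $N$ unit vectors and any $r\ge1$, the tail $\tau_r(G_p)$ is nondecreasing in $p$. Moreover, if $p\ge1$ and $q\le(1+1/\ell)p$, then*
$$\tau_{8r}(G_q)\le\ell\,\tau_r(G_p).$$

*Proof.* We may assume $r<N$. Let $\circ$ be the entrywise product and $Q$ a rank-$r$ projection. Then $\operatorname{tr}(QG_{p+1})=\operatorname{tr}((Q\circ G_1)G_p)$. By the Schur product theorem, $0\preceq Q\circ G_1\preceq I$, and this matrix has trace $r$. So the sum of the top $r$ eigenvalues of $G_p$ is nonincreasing in $p$. Since $\operatorname{tr}G_p=N$, this proves the first claim, and also the second when $q\le p$.

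Let $q>p$, and put $E_s=\operatorname{span}\{x_i^{\otimes s}\}$. Choose a projection $\Pi$ of rank at most $r$, with range in $E_p$, such that $\sum_i\|(I-\Pi)x_i^{\otimes p}\|^2=\tau_r(G_p)$. Let $\Xi$ be the compression of $(I-\Pi)\otimes I^{\otimes(q-p)}$ to $E_q$. Let $F\subset E_q$ be the spectral subspace of $\Xi$ for $[0,1/\ell]$, with dimension $r'$. Then
$$\tau_{r'}(G_q)\le\sum_i\operatorname{dist}(x_i^{\otimes q},F)^2\le\ell\sum_i\langle x_i^{\otimes q},\Xi x_i^{\otimes q}\rangle=\ell\,\tau_r(G_p).$$
It remains to show $r'\le8r$, and we may assume $r'\ge1$.

Let $\rho$ be the projection onto $F$ divided by $r'$. It is supported on symmetric tensors, so all its $s$-factor marginals have the same entropy $h(s)$. Strong subadditivity gives $h(s+1)+h(s-1)\le2h(s)$. Also $h(0)=0$ and $h(q)=\log r'\le\ell$. By concavity,
$$h(p)\ge(p/q)\,h(q)\ge\log r'-1.$$

The $p$-factor marginal is supported on $E_p$, which has dimension at most $N$. Its mass outside the range of $\Pi$ is $\operatorname{tr}(\rho\,\Xi)\le1/\ell$. Its entropy is at most the Shannon entropy of its diagonal in an orthonormal basis of $E_p$ adapted to $\Pi$. Hence
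$$h(p)\le1+\log r+\ell^{-1}\log N\le2+\log r.$$
The two bounds give $r'\le8r$. ∎

### A.2. Dominating an Octave

**Lemma A.2.** *Let $b\ge0$ and $m\ge1$ be integers, let $v\in\mathbb R^N$, and let $z\in\mathbb C$ satisfy $|z|\le1/3$. Then*
$$\Big|\sum_{i,j}v_iv_j\,t_{ij}^{b+2m}\big(1+z(t_{ij}^2-1)\big)^m\Big|\le N\,G_{b+4m}[v].$$

*Proof.* On $(\mathbb C^d)^{\otimes4}$, let $F$ exchange the first two factors with the last two, and let $Q_0$ be the average of all 24 permutations. Put $Q_1=(I-F)/2$ and $Q_2=(I+F)/2-Q_0$. These are three mutually orthogonal projections.

For real unit vectors $x,y$ with $u=\langle x,y\rangle^2$, their quadratic forms at $x\otimes x\otimes y\otimes y$ are respectively
$$\frac{1+4u+u^2}{6},\qquad\frac{1-u^2}{2},\qquad\frac{(1-u)^2}{3}.$$
So $Q_0-zQ_1+\frac{3z-1}{2}Q_2$ is a contraction whose quadratic form there equals $u(1+z(u-1))$.

Take its $m$-th tensor power and reorder the factors. With $\psi_i=x_i^{\otimes2m}$, this gives a contraction $O$ such that
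$$\langle\psi_i\otimes\psi_j,\,O(\psi_i\otimes\psi_j)\rangle=t_{ij}^{2m}\big(1+z(t_{ij}^2-1)\big)^m.$$
For each coordinate $\alpha$ of $(\mathbb R^d)^{\otimes b}$, let $W_\alpha=\sum_iv_i(x_i^{\otimes b})_\alpha\,\psi_i\psi_i^\top$. This matrix has rank at most $N$. The sum in the lemma equals $\sum_\alpha\operatorname{tr}(O(W_\alpha\otimes W_\alpha))$. Writing $\|\cdot\|_*$ for the trace norm, its modulus is at most
$$\sum_\alpha\|W_\alpha\|_*^2\le N\sum_\alpha\|W_\alpha\|_F^2=N\,G_{b+4m}[v].\qquad∎$$

**Lemma A.3.** *For each integer $P\ge1$ there is a set $J_P$ of $O(\ell^2)$ exponents, depending only on $P$ and $N$, such that*
$$G_p\preceq\sum_{q\in J_P,\ q\le(1+1/\ell)p}G_q\qquad\text{for all }p\in[P,2P).$$

*Proof.* If $P<2\ell$, take all exponents in the octave. Otherwise let $m=\lfloor P/(2\ell)\rfloor\ge P/(4\ell)$. Cover the octave by $O(\ell)$ windows
$$\{p_0+2s:\ 0\le s\le m/6\},\qquad p_0\in[P,2P).$$
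Every $p$ in a window satisfies $p\le p_0+2m\le(1+1/\ell)p$. It therefore suffices to dominate each window using $p_0+2m$ and at most $3\ell$ of its own exponents. This is trivial if the window has at most $3\ell$ elements, so assume it has more.

Fix $v$, and set $c_n=\sum_{i,j}v_iv_jt_{ij}^{p_0}(t_{ij}^2-1)^n$. With $b=p_0-2m\ge0$, the polynomial in Lemma A.2 is $\sum_n\binom mnc_nz^n$. Cauchy's estimate gives
$$\binom mn|c_n|\le3^nN\,G_{p_0+2m}[v].$$
Now $f(s):=G_{p_0+2s}[v]=\sum_n\binom snc_n$, and $\binom sn\le6^{-n}\binom mn$ on the window. Keeping the terms $n<3\ell$ gives a polynomial $\pi$ of degree less than $3\ell$ with
$$|f(s)-\pi(s)|\le\eta:=2^{1-3\ell}N\,G_{p_0+2m}[v].$$

Choose $3\ell$ integer nodes $s_a\in[0,m/6]$ that maximize the absolute Vandermonde determinant. They do not depend on $v$. By maximality, their Lagrange polynomials are bounded by 1 in absolute value at the integers in $[0,m/6]$. Since $f\ge0$,
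$$f(s)\le\sum_a|\pi(s_a)|+\eta\le\sum_af(s_a)+(3\ell+1)\eta\le\sum_af(s_a)+G_{p_0+2m}[v].\qquad∎$$

**Corollary A.4.** *Every octave has a certificate of cost $O(k\ell^3)$.*

*Proof.* Let $(V_q,H_q)$ be the rank-$8k$ split of $G_q$. By Lemmas A.1 and A.3 and by (3), the pair $V=\sum_{q\in J_P}V_q$, $H=\ell\sum_{q\in J_P}H_q$ is a certificate. ∎

### A.3. Separated Pools

The exponent $p=0$ is always certified at cost 1, by placing the all-ones vector in $V$.

**Lemma A.5.** *If $\Delta>0$, the set of all exponents has a certificate of cost $O(k\ell^3\log(\ell/\Delta))$.*

*Proof.* Let $p_*=\lceil2\Delta^{-2}\ln(2N)\rceil$, and certify $[0,p_*]$ by Corollary A.4. For $p\ge p_*$ and $i\ne j$, we have $|t_{ij}|^p\le\exp(-p\Delta^2/2)\le1/(2N)$. Thus $\frac12I\preceq G_p\preceq\frac32I$, and so $G_p\preceq3G_{p_*}$. Since $T(p)\ge T(p_*)$, tripling $H$ covers these exponents too. ∎

### A.4. Pools Made of Tight Clusters

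The next lemma certifies arbitrarily many octaves at once.

**Lemma A.6.** *Suppose the pool is partitioned into at most $k$ clusters of diameter at most $\varrho$. Then the exponents $p\ge N$ with $4p\varrho^2\le N^{-32\ell}$ have a certificate of cost $O(k^2\ell^3)$.*

*Proof.* If $\varrho=0$, take $V$ spanned by the cluster indicators and $H=0$. Otherwise assume that such an exponent $p$ exists, and put $r=2\varrho$ and $\gamma=pr^2\le N^{-32\ell}$.

Pick a point $c$ in each cluster, and write the members of that cluster as
$$x_i=\alpha_i(c+ry_i),\qquad y_i\perp c,\quad\|y_i\|\le1,\quad\alpha_i=(1+r^2\|y_i\|^2)^{-1/2}.$$
Let $B_j$ be the block-diagonal matrix with entries $\langle y_i,y_{i'}\rangle^j$ within clusters. Put
$$A_m=\sum_j\binom mjB_j,\qquad Y=\operatorname{diag}(\|y_i\|^2).$$
None of these matrices depends on $p$. The sequence $A_m$ is nondecreasing, and $B_j\preceq A_m$ for $j\le m$. Also, $B_j[v]$ is the sum over clusters of $\|U_j\|^2$, where $U_j=\sum_iv_iy_i^{\otimes j}$ is summed within the cluster. We regard $U_j$ as a tensor over the span of the $y_i$, which has dimension at most $N$.

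*Step 1: expansion.* Let $\tilde G_p$ be the block-diagonal part of $G_p$. Cauchy–Schwarz gives $G_p\preceq k\tilde G_p$. Using one copy of an optimal $k$-dimensional feature subspace per cluster gives $\tau_{k^2}(\tilde G_p)\le T(p)$.

We have $\tilde G_p=DED$, where
$$D=\operatorname{diag}(\alpha_i^p),\qquad E=\sum_j\beta_jB_j,\qquad\beta_j=\binom pjr^{2j}\le\gamma^j.$$
Since $\alpha_i^{-2p}\le\exp\gamma\le2$,
$$\tau_{k^2}(E)\le2T(p). \tag{4}$$
In the expansion $D=\sum_s\binom{-p/2}{s}r^{2s}Y^s$, the $s$-th coefficient has modulus at most $(\gamma/2)^s$. The triangle and Cauchy–Schwarz inequalities give
$$G_p[v]\le\frac{4k}{3}\sum_{j,s\ge0}\gamma^{2s}\beta_j\,B_j[Y^sv]. \tag{5}$$

*Step 2: low degrees.* There are $O(\ell^2)$ pairs with $j+2s<4\ell$. For each, take the rank-$k^2$ split $(V_{js},H_{js})$ of $Y^sB_jY^s$. By (4), $\beta_j\tau_{k^2}(Y^sB_jY^s)\le2T(p)$. So the corresponding summand in (5) is at most $2T(p)H_{js}[v]$ when $v\perp V_{js}$.

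*Step 3: reducing the high degrees to degree at most $N$.* Contracting $s$ pairs of indices of $U_{j+2s}$ gives $B_j[Y^sv]\le N^sB_{j+2s}[v]$. At most $m+1\le N^{m/2}$ pairs have $j+2s=m$. The remaining summands in (5) therefore total at most $\sum_{m\ge4\ell}(N\gamma)^mB_m[v]$.

We claim that $B_m\preceq N^{3m}A_N$ for $m>N$. Fix a cluster and a unit vector $w$. Take the Newton interpolant of $\xi\mapsto\xi^m$ at the nodes $\langle w,y_i\rangle\in[-1,1]$, counted with multiplicity. It has degree less than $N$, and its divided difference of order $j$ is at most $\binom mj$ in modulus. Its coefficients thus have absolute sum at most $\sum_j\binom mj2^j=3^m$. Hence
$$|\langle U_m,w^{\otimes m}\rangle|\le3^m\max_{j<N}\|U_j\|.$$
By polarization, each of the at most $N^m$ entries of $U_m$ is bounded by $m^m/m!\le3^m$ times the right side. So $\|U_m\|^2\le(81N)^m\sum_{j<N}\|U_j\|^2$. Summing over clusters proves the claim.

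Since $N^4\gamma\le1/2$ and $N\ge4\ell$, the remaining summands total at most
$$2\sum_{m=4\ell}^{N}(N^4\gamma)^mA_m[v]. \tag{6}$$

*Step 4: comparison with a slightly lower degree.* Let $q(m)$ be the least number of the form $\lfloor(1+\frac1{4\ell})^a\rfloor$, $a\in\mathbb N$, that is at least $m$. It takes $O(\ell^2)$ values for $m\le N$, and $q(m)\le(1+\frac1{4\ell})m$.

For $4\ell\le m\le N$, put $m'=\lfloor(1-\frac1{4\ell})m\rfloor\ge(1-\frac1{2\ell})m$. Then $q(m)\le(1+1/\ell)m'$.

For $j\le N\le p$ we have $\beta_j\ge(\gamma/N)^j$, so $E\succeq(\gamma/2N)^{m'}A_{m'}$. The matrices $A_m$ with $m\geq1$ are the entrywise powers of the Gram matrix $A_1$, whose diagonal lies in $[1,2]$. Apply Lemma A.1 after normalizing that diagonal, and then use (4):
$$\tau_{8k^2}(A_{q(m)})\le2^{q(m)}\ell\,\tau_{k^2}(A_{m'})\le2^{q(m)+1}\ell\Big(\frac{2N}{\gamma}\Big)^{m'}T(p)\le\ell N^{3m}\gamma^{-m+m/(4\ell)}\,T(p).$$
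Because $\gamma^{1/(4\ell)}\le N^{-8}$, this gives
$$(N^4\gamma)^m\,\tau_{8k^2}(A_{q(m)})\le\ell N^{-m}\,T(p).$$
Let $(V'_q,H'_q)$ be the rank-$8k^2$ splits of the matrices $A_{q(m)}$. For $v$ orthogonal to every $V'_q$, the sum (6) is at most $2\ell\,T(p)\sum_qH'_q[v]$.

Altogether,
$$V=\sum V_{js}+\sum V'_q,\qquad H=\frac{8k}3\Big(\sum H_{js}+\ell\sum H'_q\Big)$$
is a certificate with $\dim V=O(k^2\ell^2)$ and $\operatorname{tr}H=O(k\ell^3)$. ∎

### A.5. Arbitrary Pools

Take a minimum spanning tree for the distances $d_{ij}=\min_\pm\|x_i\pm x_j\|$. Flip the signs of some $x_i$ so that $d_{ij}=\|x_i-x_j\|$ along every tree edge. This leaves the even $G_p$ unchanged and conjugates the odd ones by one diagonal sign matrix $D$. A certificate $(V,H)$ for the flipped pool gives the certificate $(V+DV,\,H+DHD)$ for the original pool. We may therefore work with the flipped pool.

Let $R=N^5$. For $n\ge-1$, let $\mathcal P_n$ be the partition obtained by deleting all tree edges longer than $R^{-n/2}$. These partitions become finer as $n$ grows, and $\mathcal P_{-1}$ has one cluster. Clusters of $\mathcal P_n$ have diameter at most $NR^{-n/2}$. Points in different clusters have $d_{ij}>R^{-n/2}$, by minimality of the tree.

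For $n\ge0$, call $[R^n,R^{n+1})$ *epoch $n$*. It is covered by $5\ell$ octaves. For $p$ in epoch $n$:

1. If $i,j$ lie in different clusters of $\mathcal P_{n-1}$, then $|t_{ij}|^p\le\exp(-R/2)\le N^{-3}$.
2. If $i,j$ lie in the same cluster of $\mathcal P_{n+2}$, then $\|x_i^{\otimes p}-x_j^{\otimes p}\|^2\le p\|x_i-x_j\|^2\le N^{-3}$.

We call these Facts 1 and 2. Write $v(C)=\sum_{i\in C}v_i$, and write $v|_C$ for $v$ set to zero outside $C$.

**Lemma A.7.** *There is a matrix $M$ with diagonal entries $O(\ell^4)$ such that $G_p\preceq M$ for all $p\ge1$.*

*Proof.* Order the points so that every cluster of every $\mathcal P_n$ is an interval. For epoch $n$, choose in each cluster of $\mathcal P_{n-1}$ one largest subcluster from $\mathcal P_{n+2}$, and call it *heavy*. Let $L_n$ be the set of points in no heavy cluster. The cluster of a point in $L_n$ at least halves between $\mathcal P_{n-1}$ and $\mathcal P_{n+2}$. So each point lies in at most $3\ell$ of the sets $L_n$.

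Let $p$ be in epoch $n$. In $\sum_iv_ix_i^{\otimes p}$, replace the members of each heavy cluster by one representative. By Facts 1 and 2,
$$G_p[v]\le3\Big(2\sum_{C\text{ heavy}}v(C)^2+N^{-2}\|v\|^2+G_p[v|_{L_n}]\Big).$$
The heavy clusters are disjoint, and each is a disjoint union of at most $2(\ell+1)$ dyadic intervals. Lemma A.3 gives a set $J^{(n)}$ of $O(\ell^3)$ exponents with $G_p\preceq\sum_{q\in J^{(n)}}G_q$ throughout the epoch. Hence we may take
$$M[v]=12(\ell+1)\sum_{I\text{ dyadic}}v(I)^2+3N^{-2}\|v\|^2+3\sum_n\sum_{q\in J^{(n)}}G_q[v|_{L_n}].$$
Each point lies in $\ell+1$ dyadic intervals and at most $3\ell$ sets $L_n$, so the diagonal is $O(\ell^4)$. ∎

**Lemma A.8.** *For every pool, the set of all exponents has a certificate of cost $O(k^2\ell^3+k\ell^5)$.*

*Proof.* Let $z_n$ be the number of points outside the $k$ largest clusters of $\mathcal P_n$. It is nondecreasing, and $z_{-1}=0$. Call epoch $n$:

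- *coarse* if $n\ge1$ and $z_{n+8\ell}=0$;
- *stable* if $z_{n-1}\ge1$ and $z_{n+2}\le2z_{n-1}$;
- *critical* otherwise.

*Critical epochs.* A critical epoch has $n=0$, or $z_{n-1}=0<z_{n+8\ell}$, or $z_{n+2}>2z_{n-1}\ge2$. There are $O(\ell)$ such epochs. They are covered by $O(\ell^2)$ octaves, so Corollary A.4 certifies them at cost $O(k\ell^5)$.

*Coarse epochs.* There are only finitely many distinct partitions $\mathcal P_n$. Take the finest one with at most $k$ clusters, and let $\varrho$ be its largest cluster diameter. It refines $\mathcal P_{n+8\ell}$ for every coarse $n$. Every $p$ in a coarse epoch thus satisfies $p\ge N$ and
$$4p\varrho^2\le4N^2R^{1-8\ell}\le N^{-32\ell}.$$
Lemma A.6 certifies all coarse epochs together, at cost $O(k^2\ell^3)$.

*Stable epochs.* For $a=0,\dots,\ell$, let $\mathcal Q_a$ be the finest $\mathcal P_n$ with $z_n\le2^a$. Let $Z_a$ be the set of points outside its $k$ largest clusters, so $|Z_a|\le2^a$. Let $V$ be spanned by the indicators of these largest clusters, over all $a$, and put
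$$H[v]=4N^{-2}\|v\|^2+16\sum_a2^{-a}M[v|_{Z_a}].$$
Then $\dim V\le k(\ell+1)$ and $\operatorname{tr}H=O(\ell^5)$.

Let $p$ be in a stable epoch $n$. By Fact 1, $G_p$ is within $N^{-2}$ in operator norm of its block-diagonal part for $\mathcal P_{n-1}$. The top $k$ eigenvalues of that part come from at most $k$ blocks, so they sum to at most $N-z_{n-1}$. Since $z_{n-1}\ge1$ forces $k<N$,
$$T(p)\ge z_{n-1}-1/N\ge z_{n-1}/2\ge1/2.$$
Let $a$ be least with $2^a\ge z_{n+2}$. Then $2^a\le4z_{n-1}\le8T(p)$, and $\mathcal Q_a$ refines $\mathcal P_{n+2}$.

A vector $v\perp V$ sums to zero on each of the $k$ largest clusters of $\mathcal Q_a$. Fact 2 and Lemma A.7 therefore give
$$G_p[v]\le2N^{-2}\|v\|^2+2M[v|_{Z_a}]\le T(p)H[v].$$
So $(V,H)$ certifies all stable epochs at cost $O(k\ell^5)$. ∎

### A.6. From a Certificate to a Batch

We use the following case of the deterministic row selection theorem of Cohen et al. (2016). *If $\|A\|\le1$ and $\|A\|_F^2\le\kappa$ with $\kappa\ge1$, there is a diagonal matrix $\Pi$ with $O(\kappa)$ nonzero entries such that $\|(\Pi A)^\top\Pi A-A^\top A\|\le1/2$.*

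*Proof of Theorem 3.1.* Let $(V,H)$ be the cheaper of the certificates from Lemmas A.5 and A.8, using the latter if $\Delta=0$. Let $P_\perp$ project onto $V^\perp$. Replace $H$ by $P_\perp HP_\perp$, which preserves the certificate and does not increase its cost. With $\vartheta=\varepsilon/k$, put
$$A=(I-P_\perp)+H^{1/2}(H+\vartheta I)^{-1/2}.$$
Then $\|A\|\le1$ and $\|A\|_F^2\le\dim V+\operatorname{tr}H/\vartheta\le\text{cost}/\varepsilon$. Let $S$ be the support of the resulting matrix $\Pi$. It has the claimed size and does not depend on the architecture.

Fix an architecture, and put $\tau=\tau_k(\Theta_U)$. Summing the certificate inequalities with weights $a_p$ and using superadditivity gives $P_\perp\Theta_UP_\perp\preceq\tau H$.

Suppose $f=\Theta_U^{1/2}g$ vanishes on $S$. By the last inequality, $P_\perp f=H^{1/2}g'$ for some $g'\in V^\perp$ with $\|g'\|^2\le\tau\|g\|^2$. Define
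$$h=(I-P_\perp)f+(H+\vartheta I)^{1/2}g'.$$
Then $Ah=f$ and $\|h\|^2=\|f\|^2+\vartheta\|g'\|^2$. Since $\Pi Ah=0$, we have $\|f\|^2\le\frac12\|h\|^2$. It follows that $\|f\|^2\le\vartheta\tau\|g\|^2$.

Now $\Sigma_\Theta(S)=\Theta_U^{1/2}Q\,\Theta_U^{1/2}$, where $Q$ projects onto the space of all such $g$. Hence $\|\Sigma_\Theta(S)\|\le\varepsilon\tau/k$. Finally, $\Sigma_\Theta(S)\preceq\Theta_U$, so by (2),
$$\operatorname{tr}\Sigma_\Theta(S)\le k\|\Sigma_\Theta(S)\|+\tau_k(\Sigma_\Theta(S))\le(1+\varepsilon)\tau\le(1+\varepsilon)N\,\mathrm{OPT}_\Theta(k).\qquad∎$$

## B. Proof of Theorem 4.1

Consider a bias-free network with one hidden layer, standard Gaussian weights and activation $s\mapsto\sqrt2\sin(\omega s+\pi/4)$. At inner product $t$, the dual kernels of the activation and of its derivative are $\exp(-\omega^2(1-t))$ and $\omega^2\exp(-\omega^2(1-t))$. Rescaling a kernel does not change the ratio $\mathrm{EV}/\mathrm{OPT}$, so we may take the NTK to be
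$$\Theta_\omega(x,x')=\frac{1+\omega^2\langle x,x'\rangle}{1+\omega^2}\,\exp\!\big(-\omega^2\|x-x'\|^2/2\big).$$

**Theorem B.1 (Formal version of Theorem 4.1).** *There is an absolute constant $c\in(0,1/2]$ with the following property. Let $\Gamma\ge1$, let $k\ge8$ and $1\le J\le k/2$ be integers, and put $\theta=c/\sqrt\Gamma$. There are a pool of $N=J\lfloor k/4\rfloor$ points with $\Delta\ge\theta^{3J}$ and frequencies $\omega_1,\dots,\omega_J$ such that every batch with $|S|\le N/2$ satisfies*
$$\mathrm{EV}_{\Theta_{\omega_j}}(S)>\Gamma\cdot\mathrm{OPT}_{\Theta_{\omega_j}}(k)\qquad\text{for some }j.$$

Theorem 4.1 follows by taking the largest $J\le k/2$ with $\theta^{3J}\ge\Delta_0$.

*Proof.* Let $b=\lfloor k/4\rfloor$, and take orthonormal vectors $e_0,u_1,\dots,u_J,w_1,\dots,w_b$. Put $\eta_j=\theta^{2j}$, $\delta_j=\theta^{3J-j}\le\eta_j$ and $\omega_j=1/\eta_j$. The point in row $j$ and column $m$ is
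$$x_{j,m}=\sqrt{1-\eta_j^2-\delta_j^2}\;e_0+\eta_ju_j+\delta_jw_m.$$
Then $\Delta\ge\theta^{3J}$ and $\|x_{j,m}-e_0\|\le2\eta_j$.

Fix $j$, and write $\omega=\omega_j\geq1$. A feature map for $\Theta_\omega$ on $\mathbb R^d$ is
$$\Phi(x)=\frac{(1,\omega x)}{\sqrt{1+\omega^2}}\otimes\Psi(\omega(x-e_0)),\qquad\Psi(z)=\Big(\exp(-\|z\|^2/2)\,\frac{z^\alpha}{\sqrt{\alpha!}}\Big)_\alpha,$$
where $\alpha$ ranges over multi-indices in the chosen basis. The first and second derivatives of $\Psi$ in unit directions have norms at most $1$ and $\sqrt3$. On the unit ball, those of $\Phi$ therefore have norms at most $2\omega$ and $4\omega^2$.

*Upper bound on the optimum.* Let $S_j$ consist of row $j$, row $J$ and column 1. It has at most $2b+J\le k$ points. For $i<j$,
$$\sigma_{\rm NTKGP}(x_{i,m}|S_j)\le\|\Phi(x_{i,m})-\Phi(x_{i,1})\|=O(\omega\delta_i)=O(\omega\delta_j\theta^{j-i}).$$

For $i>j$, let $Q_i=(\Phi(x_{i,m})-\Phi(x_{i,1}))/\delta_i$. This is the average of the derivative of $\Phi$ in direction $w_m-w_1$ over a segment within $2\eta_i$ of $e_0$. So $\|Q_i-Q_J\|=O(\omega^2\eta_i)$. The vector $\Phi(x_{i,1})+\delta_iQ_J$ lies in the span of $\Phi(S_j)$, and hence
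$$\sigma_{\rm NTKGP}(x_{i,m}|S_j)=O(\omega^2\eta_i\delta_i)=O(\omega\delta_j\theta^{i-j}).$$
Summing the squares over all rows $i\ne j$ gives
$$N\cdot\mathrm{OPT}_{\Theta_\omega}(k)=O(\theta^2\,b\,\omega^2\delta_j^2). \tag{7}$$

*Lower bound for an arbitrary batch.* The function
$$g(x)=\frac{1+\omega^2\langle x,e_0\rangle}{1+\omega^2}\cdot\omega^2\langle x,u_j\rangle\langle x,w_m\rangle\exp\!\big(-\omega^2\|x-e_0\|^2/2\big)$$
is the inner product of $\Phi(x)$ with a unit vector. It vanishes at every pool point except $x_{j,m}$, where it is at least $\frac12\exp(-2)\,\omega\delta_j$. Thus
$$\sigma_{\rm NTKGP}(x_{j,m}|S)\ge\tfrac12\exp(-2)\,\omega\delta_j\qquad\text{whenever }x_{j,m}\notin S.$$

If $|S|\le N/2$, some row $j$ has at least $b/2$ points outside $S$. For this row,
$$N\cdot\mathrm{EV}_{\Theta_{\omega_j}}(S)\ge\tfrac18\exp(-4)\,b\,\omega_j^2\delta_j^2.$$
Since $\theta^2=c^2/\Gamma$, comparison with (7) proves the theorem for a small enough absolute constant $c$. ∎
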